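# Deciding Neural Collapse for Cross-entropy Learning with ReLU Networks Is coNP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the last-layer features of a classifier are free non-negative variables, every global minimizer of the regularized cross-entropy loss exhibits Neural Collapse ($\mathcal{NC}$), whatever the class sizes. An actual ReLU network must compute its features from the inputs, which raises the question of which training sets make its minimizers collapse. We prove that this question has no efficiently checkable answer unless NP = coNP. It is coNP-hard to distinguish training sets on which every minimizer collapses *exactly*, with orthogonal class-means and an aligned classifier, from training sets on which the $\mathcal{NC}1$ metric of every minimizer exceeds any prescribed constant. The data are linearly separable and have any prescribed class proportions. The result covers two-layer networks with any number of classes and binary classifiers of every depth, and one training set serves for all large widths and all small weight decays. An approximate version covers every depth and number of classes, with hidden biases. The main tool is a second-order invariance principle for ReLU layers of unbounded width. It also gives exact global minimizers of deep networks on inputs with large, label-dependent within-class variation.

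## 1 Introduction

Papyan et al. (2020) observed that classifiers trained past zero error approach a rigid last-layer geometry:

- ($\mathcal{NC}1$) The features of a class concentrate at the class-mean.
- ($\mathcal{NC}2$) The centered class-means form a regular simplex.
- ($\mathcal{NC}3$) The classifier aligns with the centered class-means.
- ($\mathcal{NC}4$) Prediction reduces to finding the nearest class-mean.

Most explanations use the *unconstrained features model* (UFM), which optimizes the features directly. Dang et al. (2024) solved this model for cross-entropy (CE) loss, non-negative features and arbitrary class sizes. They showed that $\mathcal{NC}1$ holds exactly, that the class-means are orthogonal, and that the classifier is a scaled and centered copy of them.

Their starting point is a ReLU network with weight decay, which they replace by the UFM. This replacement removes the inputs from the problem, so it cannot answer one of their opening questions, namely how the learned parameters depend on the training instances. We return to the original problem and ask: *for which training sets do its global minimizers collapse?*

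Several sufficient conditions are known. We show that, under standard complexity assumptions, no efficiently checkable condition can be complete. Our contributions are as follows.

- We prove that it is coNP-hard to distinguish exact collapse from arbitrarily large within-class variability (Theorem 4.1).
- We prove an approximate version for the network architecture written down by Dang et al., with any depth and any number of classes (Theorem 4.2).
- We determine the last-layer geometry of all global minimizers, without the UFM, for a family of inputs with label-dependent nuisance coordinates (Theorem 4.3).

**Notation:** $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We write $\sigma(t)=t_+=\max(t,0)$ and $[K]=\{1,\dots,K\}$, and $e_k$ is a standard basis vector. For $f\in\mathbb R^{\Omega\times[q]}$,
$$\|f\|_{2,1}^2=\sum_{u\in\Omega}\Big(\sum_a|f(u,a)|\Big)^2,\qquad \|f\|_{2,\infty}^2=\sum_{u\in\Omega}\max_a f(u,a)^2 .$$

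## 2 Related Works

**Neural Collapse with free features:** Zhu et al. (2021) analyzed the balanced CE problem. Fang et al. (2021), Thrampoulidis et al. (2022) and Dang et al. (2024) studied imbalance. In these models within-class collapse follows from convexity and does not depend on the inputs.

**Neural Collapse in actual networks:** Hong & Ling (2024) give conditions for shallow networks in terms of dimension, sample size and signal-to-noise ratio. Min et al. (2025) treat gradient flow on orthogonally separable data, and Jacot et al. (2025) treat networks ending in several linear layers. Súkeník et al. (2025) show that optimal residual networks and transformers with normalization approach collapse as their depth grows. Relatedly, Mousavi-Hosseini et al. (2023) show that weight decay removes irrelevant Gaussian input directions. Our nuisance coordinates are not irrelevant: in Theorem 4.1 they determine the label. We know of no earlier hardness result for deciding collapse.

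**Hardness of training:** Hardness of fitting networks goes back to Blum & Rivest (1992). For wide two-layer networks with weight decay, Sahiner et al. (2021) give a copositive formulation, and Wang & Pilanci (2023) give hardness of approximation within a factor of about $1.006$. These results concern the objective value. They do not settle our question, because an objective can be hard to minimize when all of its minimizers collapse, or when none does.

**Techniques:** Hiding a label in product distributions with matching moments is an idea from the hardness of learning halfspaces; see Feldman et al. (2012) and the related work of Khot & Saket (2011). Encoding a constraint system in a subspace appears in Guruswami et al. (2016). Our tensorization step adapts Dinur & Steurer (2014). We also use Maurey's sampling argument (see Barron, 1993) and Lindeberg's replacement method. The new ingredients are the second-order estimate in Lemma A.2 and the passage from these tools to the geometry of exact minimizers.

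## 3 Problem Setup

**Training with cross-entropy loss:** There are $K$ classes with proportions $\pi_k=n_k/N>0$, and $\mathbb E_k$ is the average over the training inputs of class $k$. An $L$-layer network has features
$$h(x)=\sigma\big(W_{L-1}\cdots\sigma(W_1x+b_1)\cdots+b_{L-1}\big)$$
and logits $Wh(x)+b$, where $W=W_L$ has rows $w_k$. With $\mathrm{CE}(y,k)=\log\sum_l e^{y_l-y_k}$, the objective is
$$\mathcal L(\theta)=\sum_k\pi_k\,\mathbb E_k\,\mathrm{CE}(Wh(x)+b,k)+\frac\lambda2\|\theta\|^2,\qquad \|\theta\|^2=\sum_{i\le L}\|W_i\|^2+\sum_{i<L}\|b_i\|^2. \tag{1}$$
We consider three architectures. In each of them (1) attains its minimum.

- The *shallow model* has $L=2$, any $K\ge2$, and no biases.
- The *deep binary model* has $K=2$, any $L\ge2$, an output bias, and no hidden biases.
- The *general model* has any $K,L\ge2$, hidden biases, and no output bias. This is the architecture in Section 3 of Dang et al. (2024).

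**Measuring collapse:** Let $\mu_k=\mathbb E_kh$ and $\mu_G=\sum_k\pi_k\mu_k$. Define
$$\Sigma_W=\sum_k\pi_k\mathbb E_k(h-\mu_k)(h-\mu_k)^\top,\qquad \Sigma_B=\frac1K\sum_k(\mu_k-\mu_G)(\mu_k-\mu_G)^\top .$$
The two standard metrics are
$$\mathcal{NC}1=\frac1K\operatorname{tr}(\Sigma_W\Sigma_B^\dagger),\qquad \mathcal V=\frac{\operatorname{tr}\Sigma_W}{\operatorname{tr}\Sigma_B}.$$
We write $\Delta=\max_{k,l}\|\mu_k-\mu_l\|$, so that $\Delta^2/(2K)\le\operatorname{tr}\Sigma_B\le\Delta^2$.

**Signal–nuisance data:** Let $\nu_k$ be the uniform distribution on the four points
$$\pm\frac{2j}{j^2+1},\quad\pm\frac{j^2-1}{j^2+1},\qquad j=k+2 .$$
These laws are symmetric, have variance $1/2$, and have disjoint supports in $[-1,1]$. A data set is specified by three objects:

- a signal strength $\kappa>0$;
- a random scale $s$ with finitely many values in $[0,T]$ and rational probabilities, where $T\ge1$;
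- a symmetric matrix $R$ indexed by a finite set $\Omega\times[q]$, with operator norm at most $1$.

To generate an input of class $k$, draw independently the scale $s$, a uniform $u\in\Omega$, a uniform sign $\xi_0$, and $\xi\sim\nu_k^{\otimes q}$. Set
$$x=(c_k,z),\qquad z=s\,z_0,\qquad z_0=\big(\xi_0,\ \sqrt{|\Omega|}\,R(e_u\otimes\xi)\big). \tag{2}$$
In the shallow and general models the signal is $c_k=\kappa e_k\in\mathbb R^K$. In the deep binary model it is $c_1=\kappa$, $c_2=0$. The signal makes the classes linearly separable.

The training set lists all outcomes, with multiplicities chosen so that the class proportions are $\pi$ and $\mathbb E_k$ is exactly the expectation under (2).

We call $R$ **$\tau$-diffuse** if $\|Rv\|_{2,\infty}\le\tau\|v\|$ for all $v$. We call it **decodable** if there are a map $\chi:\Omega\to[q]$ and a vector $v^*$ with $\|v^*\|\le3$ such that
$$\sqrt{|\Omega|}\,(Rv^*)(u,a)=\mathbf 1[a=\chi(u)]\quad\text{for all }u,a.$$

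## 4 Main Result: Hardness of Deciding Neural Collapse

**Theorem 4.1 (Exact collapse versus no collapse).** *Fix $K\ge2$, rational class proportions $\pi$, and $\varepsilon>0$. Consider the shallow model or, if $K=2$, the deep binary model. There are $\lambda_0>0$ and a polynomial-time map from 3CNF formulas $\Phi$ to linearly separable training sets with proportions $\pi$ that has the following property. For every depth $L$ allowed by the model, all hidden widths at least $24K$, and all $0<\lambda\le\lambda_0/L$:*

*(a) If $\Phi$ is unsatisfiable, every global minimizer of (1) has $\Sigma_B\ne0$ and*
$$\Sigma_W=0,\qquad \mu_k^\top\mu_l=0\quad(k\ne l),\qquad w_k\propto K\mu_k-\sum_l\mu_l ,$$
*with a positive factor that does not depend on $k$.*

*(b) If $\Phi$ is satisfiable, every global minimizer of (1) has $\mathcal{NC}1\ge1/\varepsilon$ and $\mathcal V\ge1/\varepsilon$.*

**Theorem 4.2 (Any depth and any number of classes).** *Consider the general model, and fix $K,L\ge2$, rational $\pi$, and $\varepsilon>0$. For every sufficiently small $\lambda>0$ there are $d_0$ and a polynomial-time map from 3CNF formulas $\Phi$ to linearly separable training sets with proportions $\pi$ that has the following property. For all hidden widths at least $d_0$, every global minimizer of (1) has $\mathcal V\le\varepsilon$ if $\Phi$ is unsatisfiable, and $\mathcal V\ge1/\varepsilon$ if $\Phi$ is satisfiable.*

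The proofs are in Appendices C and D. The formula is encoded in $R$. A satisfying assignment gives a cheap way to read the label from the nuisance. Optimal networks must then use the nuisance, and their features inherit its variable scale. Without such an assignment, the nuisance is never worth its cost in weight decay.

**One training set for all hyperparameters:** The data in Theorem 4.1 do not depend on the widths, the depth or $\lambda$. Increasing the width does not restore collapse in case (b), and neither does increasing the depth of the binary model.

**The terminal phase is included:** The optimal value of (1) tends to zero with $\lambda$. Once it is below $(\log2)/N$, every minimizer has zero training error, and Theorem 4.1 still applies.

### 4.1 Exact Collapse without Unconstrained Features

Case (a) rests on the following solution of (1). Put $\gamma=\kappa\sqrt{K/(K-1)}$ and, for $K=2$,
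$$\ell_*(m)=\min_{t\in\mathbb R}\big[\pi_1\log(1+e^{-t})+\pi_2\log(1+e^{t-m})\big].$$

**Theorem 4.3 (Geometry of the minimizers).** *For all $K,\kappa,T$ there is $\tau>0$ such that the following holds for the data (2) whenever $R$ is $\tau$-diffuse and all hidden widths are at least $K$.*

*(a) In the shallow model, let $\lambda<\frac{K-1}{K}\gamma\min_k\pi_k$ and $M_k=\log\big((K-1)(\pi_k\gamma/\lambda-1)\big)$. Every global minimizer has $\Sigma_W=0$, pairwise orthogonal class-means, and*
$$\|\mu_k\|^2=\kappa\sqrt{\frac{K-1}{K}}\,M_k,\qquad w_k=\frac{K\mu_k-\sum_l\mu_l}{\kappa\sqrt{K(K-1)}} .$$

*(b) In the deep binary model, let $\lambda L<2(\ell_*(0)-\ell_*(\gamma))$. At every global minimizer, every hidden layer is constant on each class, and*
$$\mu_2=0,\qquad\|\mu_1\|=\kappa(M/\gamma)^{1-1/L},\qquad w_1=-w_2\propto\mu_1 .$$
*Here $M>0$ is a minimizer of $\ell_*(m)+\frac{\lambda L}2(m/\gamma)^{2/L}$ over $m\ge0$.*

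Part (a) is the orthogonal frame of Dang et al., now obtained in an actual network. Their factors $\sqrt{n_k}$ in the classifier are absent because the penalty falls on the weights instead of on each sample's feature.

To get exact collapse, it is not enough to show that the nuisance helps only slightly. Weight decay is quadratic, so any benefit that is linear in the nuisance weights would make them nonzero. Lemma A.2 shows that the benefit is quadratic with a small coefficient, uniformly in the width.

The link to satisfiability is the next proposition, proved in Appendix B.

**Proposition 4.4.** *For every $\tau\in(0,1]$ there are an integer $q$ and a polynomial-time map from 3CNF formulas $\Phi$ to rational matrices $R$ as in Section 3, with $|\Omega|$ a perfect square, such that $R$ is decodable if $\Phi$ is satisfiable and $\tau$-diffuse otherwise.*

### 4.2 No Complete Criterion for Collapse

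**Corollary 4.5.** *Fix an architecture, $\varepsilon$ and $\lambda$ as in Theorem 4.1.*

*(a) Suppose a condition on training sets can be verified in polynomial time, possibly with a certificate of polynomial length. Suppose it guarantees that some global minimizer has $\mathcal{NC}1<1/\varepsilon$. Unless NP = coNP, the condition fails on some training sets whose minimizers all collapse exactly.*

*(b) Unless P = NP, no polynomial-time algorithm estimates the $\mathcal{NC}1$ value of a global minimizer with additive error below $1/(2\varepsilon)$.*

*Proof.* Apply the condition to the training set built from $\Phi$. It fails when $\Phi$ is satisfiable. If it held on all exactly collapsing training sets, it would therefore put unsatisfiability in NP. An algorithm as in (b) would decide satisfiability. ∎

Part (b) applies in particular to training a network for polynomial time and measuring its features.

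## 5 Concluding Remarks

With free non-negative features, collapse holds for every training set. When a ReLU network computes the features, the orthogonal geometry can still be exactly optimal, but recognizing when this happens is coNP-hard.

Our results are worst-case, with large constants, and do not say that collapse is rare on natural data. Exact collapse at depth greater than two is proved only for two classes. For the general model we obtain approximate collapse in the metric $\mathcal V$, with data that depend on $\lambda$. Networks with normalization layers are not covered.

# Appendix

## A Proof of Theorem 4.3

Write $W_1=[G,V]$ with rows $(g_j,v_j)$, where $G$ acts on the signal and $V$ on the nuisance. Choose $\tau$ from Lemma A.2 below with $\eta=\kappa^2/K$. Steps 1–3 treat the shallow model.

**Step 1:** We bound the loss in terms of mean margins.

Put $\ell(m)=\log(1+(K-1)e^{-m})$ and $m_k=\frac1{K-1}\sum_{l\ne k}(w_k-w_l)^\top\mu_k$. Two applications of Jensen's inequality, as in Dang et al. (2024), give
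$$\mathbb E_k\mathrm{CE}(Wh,k)\ge\ell(m_k). \tag{3}$$
Grouping the terms in pairs,
$$\sum_km_k=\frac1{K-1}\sum_{k<l}(w_k-w_l)^\top(\mu_k-\mu_l). \tag{4}$$

**Step 2:** We bound the separation produced by one neuron.

Fix $j$ and classes $k\ne l$ with $|g_{jk}|\ge|g_{jl}|$. The function $\psi(t)=\mathbb E_l\sigma(t+v_j^\top z)$ is nondecreasing. Since $z$ is symmetric, $\psi(t)-\psi(-t)=t$. Hence $|\psi(\kappa g_{jk})-\psi(\kappa g_{jl})|\le\kappa|g_{jk}|$.

We have $\mu_{lj}=\psi(\kappa g_{jl})$, and Lemma A.2(a) compares $\mu_{kj}$ with $\psi(\kappa g_{jk})$. Together these give
$$(\mu_{kj}-\mu_{lj})^2\le\kappa^2\max(g_{jk}^2,g_{jl}^2)+\eta\|v_j\|^2 .$$
Bounding the maximum by the sum and adding over neurons and pairs,
$$\sum_{k<l}\|\mu_k-\mu_l\|^2\le(K-1)\kappa^2\big(\|G\|^2+\tfrac12\|V\|^2\big). \tag{5}$$

**Step 3:** We obtain a tight lower bound and examine equality.

Use $\sum_{k<l}\|w_k-w_l\|^2=K\|W\|^2-\|\sum_kw_k\|^2$. Then (4), (5) and Cauchy–Schwarz give
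$$\sum_km_k\le\gamma\|W\|\big(\|G\|^2+\tfrac12\|V\|^2\big)^{1/2}\le\frac\gamma2\big(\|W\|^2+\|G\|^2+\tfrac12\|V\|^2\big). \tag{6}$$
Therefore
$$\mathcal L\ge\sum_k\Big[\pi_k\ell(m_k)+\frac\lambda\gamma m_k\Big]+\frac\lambda4\|V\|^2 .$$
The $k$-th bracket has the unique minimizer $M_k$, which is positive by the assumption on $\lambda$.

This bound is attained with $K$ neurons. Give neuron $k$ the incoming weights $(\alpha_ke_k,0)$ and the outgoing weights $\alpha_k\sqrt{K/(K-1)}\,(e_k-\mathbf 1/K)$, where $\alpha_k^2=M_k/\gamma$.

Every minimizer thus has $V=0$, $m_k=M_k$, and equality in (5) and (6). From $V=0$ we get $\Sigma_W=0$. Equality in (5) forces each $g_j$ to have at most one nonzero entry, so the class-means are orthogonal.

Equality in (6) gives $\sum_kw_k=0$, $\|W\|=\|G\|$, and $w_k-w_l=c(\mu_k-\mu_l)$ for a common $c>0$. Comparing with (5) gives $c=\gamma/\kappa^2$. Finally $M_k=m_k=c\|\mu_k\|^2$, which proves (a).

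**Step 4:** We treat the deep binary model.

Let $f$ be the first logit minus the second, and let $m=\mathbb E_1f-\mathbb E_2f=(w_1-w_2)^\top(\mu_1-\mu_2)$. By Jensen's inequality the CE term is at least $\ell_*(m)$. The function $\ell_*$ is strictly decreasing.

Let $o_j$ be the columns of $W_2$. Then $f$ is a function of $\sum_jo_j\sigma(g_jc_k+v_j^\top z)$ with Lipschitz constant at most $\sqrt2\prod_{i\ge3}\|W_i\|$. Apply Lemma A.2(b) with $t_j=\kappa g_j$, followed by Cauchy–Schwarz:
$$m\le\gamma\big(\|G\|^2+\tfrac12\|V\|^2\big)^{1/2}\prod_{i\ge2}\|W_i\| .$$
The AM–GM inequality now gives
$$\mathcal L\ge\ell_*(m)+\frac{\lambda L}2(m_+/\gamma)^{2/L}+\frac\lambda4\|V\|^2. \tag{7}$$

For each $m\ge0$, equality is attained with $V=0$ by a single path. Its weights are $\alpha=(m/\gamma)^{1/L}$, its last column is $\alpha(1,-1)/\sqrt2$, and its output bias is chosen optimally. By the assumption on $\lambda$, the choice $m=\gamma$ is better than every $m\le0$.

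So every minimizer has $V=0$, has $m=M>0$ as in the statement, and has $\|W_i\|=(M/\gamma)^{1/L}$ for all $i$. Every hidden layer is then constant on each class, and $\mu_2=0$. Equality throughout
$$M=(w_1-w_2)^\top\mu_1\le\sqrt2\,\|W\|\|\mu_1\|\le\gamma\prod_i\|W_i\|=M$$
gives the remaining claims. ∎

### A.1 Supporting lemmas

Write $\omega=(u,s)$, which has the same law in every class. For a nuisance weight vector $v=(v_0,v')$, we have
$$v^\top z=\sum_{a=0}^qv_a^\omega\xi_a,\qquad v_0^\omega=sv_0,\qquad v_a^\omega=s\sqrt{|\Omega|}\,(Rv')(u,a)\quad(a\ge1).$$
Define $\|v\|_\omega=(\sum_{a\ge0}(v^\omega_a)^2)^{1/2}$ and $[v]_\omega=\max_{a\ge1}|v_a^\omega|$. If $R$ is $\tau$-diffuse, then
$$\mathbb E\|v\|_\omega^2\le\mathbb E[s^2]\,\|v\|^2,\qquad\mathbb E[v]_\omega^2\le\tau^2\,\mathbb E[s^2]\,\|v\|^2. \tag{8}$$
The first bound does not need diffuseness.

**Lemma A.1 (First-order invariance).** *For every $\vartheta>0$ there is $C_\vartheta$ with the following property. Let $\Psi(z)=\sum_jo_j\sigma(t_j+v_j^\top z)$ be any finite sum with vector coefficients $o_j$. Given $\omega$, the nuisances $z,z'$ of any two classes have a coupling with*
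$$\mathbb E\|\Psi(z)-\Psi(z')\|\le\sum_j\|o_j\|\big(\vartheta\|v_j\|_\omega+C_\vartheta[v_j]_\omega\big).$$

*Proof.* By Kantorovich–Rubinstein duality, it suffices to bound $\mathbb E\varphi(\Psi(z))-\mathbb E\varphi(\Psi(z'))$ for 1-Lipschitz $\varphi$. A coupling of the images lifts to a coupling of $z$ and $z'$.

Put $p_j=\|o_j\|\|v_j\|_\omega$. Terms with $p_j=0$ are constant and can be dropped. After rescaling and subtracting a constant, we may assume $\sum_jp_j=1$ and
$$\Psi=\sum_jp_j\frac{o_j}{\|o_j\|}\psi_j(Y_j),\qquad Y_j=\frac{v_j^\top z}{\|v_j\|_\omega}.$$
Here each $\psi_j$ is 1-Lipschitz, $\psi_j(0)=0$, and $\mathbb EY_j^2\le1$.

Sample $j_1,\dots,j_J$ independently from $p$, and let $\widehat\Psi$ be the corresponding empirical average. A variance computation gives $\mathbb E\|\widehat\Psi-\Psi\|\le J^{-1/2}$ in either class.

For fixed indices, $\varphi(\widehat\Psi)=\Gamma(Y_{j_1},\dots,Y_{j_J})$, where $\Gamma$ is $J^{-1/2}$-Lipschitz. Convolve $\Gamma$ with $N(0,I/J)$. This changes it by at most $J^{-1/2}$. Moving two derivatives onto the Gaussian density bounds the third derivatives of the smoothed function along unit vectors by $\sqrt{2J}$.

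Write $(Y_{j_1},\dots,Y_{j_J})=\sum_{a\ge0}y_a\xi_a$ with $y_a\in\mathbb R^J$. Replace $\xi_1,\dots,\xi_q$ one at a time by the variables of the other class. The first two moments agree and all variables are bounded by $1$. Taylor's theorem therefore bounds the total change in expectation by
$$\sqrt J\sum_{a\ge1}\|y_a\|^3\le J^{3/2}\max_{a\ge1}\|y_a\|\le J^{3/2}\sum_{i=1}^J\frac{[v_{j_i}]_\omega}{\|v_{j_i}\|_\omega}.$$
Averaging over the indices gives a total error of at most $4J^{-1/2}+J^{5/2}\sum_j\|o_j\|[v_j]_\omega$. Take $J=\lceil16/\vartheta^2\rceil$. ∎

**Lemma A.2 (Second-order invariance).** *For all $\eta>0$ and $T\ge1$ there is $\tau>0$ such that the following holds for every $\tau$-diffuse $R$ and all classes $k,l$.*

*(a) For all $t$ and $v$,*
$$|t|+\big|\mathbb E_k\sigma(t+v^\top z)-\mathbb E_l\sigma(t+v^\top z)\big|\le\sqrt{t^2+\eta\|v\|^2}.$$

*(b) For every finite family $(o_j,t_j,v_j)$, the nuisances $z,z'$ of the two classes have a coupling with*
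$$\mathbb E\Big\|\sum_jo_j\big[\sigma(t_j+v_j^\top z)-\sigma(v_j^\top z')\big]\Big\|\le\sum_j\|o_j\|\sqrt{t_j^2+\eta\|v_j\|^2}.$$

*Proof.* Let $\rho,\vartheta\in(0,1)$, and condition on $\omega$. Call a pair $(t,v)$ *small* if $\|v\|_\omega<\rho|t|$. Define
$$E_\omega(t,v)=\begin{cases}12\|v\|_\omega^4/|t|^3&\text{if }(t,v)\text{ is small},\\ \vartheta\|v\|_\omega+C_\vartheta[v]_\omega&\text{otherwise.}\end{cases}$$
In every class, $v^\top z$ has conditional mean $0$ and conditional fourth moment at most $3\|v\|_\omega^4$. We also use the elementary bound $(|y|-|t|)_+\le y^4/(8|t|^3)$.

For (a), a small pair satisfies, in every class,
$$0\le\mathbb E\sigma(t+v^\top z)-\sigma(t)\le\mathbb E(|v^\top z|-|t|)_+\le E_\omega(t,v).$$
For any other pair we apply Lemma A.1 to a single neuron. In both cases the two conditional expectations differ by at most $E_\omega(t,v)$.

For (b), take the coupling that Lemma A.1 provides for $\sum o_j\sigma(v_j^\top z)$, where the sum runs only over pairs that are not small. Since $\sigma$ is 1-Lipschitz, these pairs together contribute at most $\sum\|o_j\|(|t_j|+E_\omega(t_j,v_j))$.

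For a small pair put $Y=v_j^\top(z-z')$. Under *any* coupling, $\mathbb EY=0$ and $\mathbb EY^4\le48\|v_j\|_\omega^4$. Its contribution is therefore at most $\|o_j\|$ times
$$\mathbb E|t_j+Y|\le|t_j|+2\,\mathbb E(|Y|-|t_j|)_+\le|t_j|+E_\omega(t_j,v_j).$$

It remains to average over $\omega$. In both cases of the definition,
$$E_\omega(t,v)\le\Big(12\rho^2\|v\|_\omega+\frac{\vartheta\|v\|_\omega+C_\vartheta[v]_\omega}{\rho}\Big)\min\Big(1,\frac{\|v\|_\omega}{|t|}\Big),$$
where the minimum is read as $1$ if $t=0$. Cauchy–Schwarz and (8) give
$$\mathbb E\,E_\omega(t,v)\le\zeta\|v\|\min\Big(1,\frac{\|v\|}{|t|}\Big),\qquad\zeta=T^2\Big(12\rho^2+\frac{\vartheta+C_\vartheta\tau}\rho\Big).$$
Hence $(|t|+\mathbb E\,E_\omega(t,v))^2\le t^2+(2\zeta+\zeta^2)\|v\|^2$. Choose $\rho$, then $\vartheta$, then $\tau$, so that $2\zeta+\zeta^2\le\eta$. ∎

## B Proof of Proposition 4.4

We use the PCP theorem in the following form (Feige, 1998, Section 2.1). There is a rational $\delta_0\in(0,1)$ and a polynomial-time transformation of 3CNF formulas with these properties:

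- In the output, each clause has three distinct variables and each variable occurs in exactly five clauses.
- A satisfiable input gives a satisfiable output.
- For an unsatisfiable input, every assignment violates at least a $\delta_0$ fraction of the output clauses.

Apply this transformation. Let $n$ be the number of clauses and $\delta=\delta_0/200$.

**Step 1:** We encode the formula as a quadratic form.

Index coordinates by pairs $(u,a)$, where $u$ is a clause and $a$ is one of its seven satisfying assignments. Define a symmetric matrix $Q$ by
$$f^\top Qf=\frac1{2n}\Big(\sum_{u,a}f(u,a)\Big)^2+\frac1{30}\sum_{\text{variables }y}\ \sum_{b\in\{0,1\}}\Big(\sum_{u\ni y}\ \sum_{a:\,a(y)=b}f(u,a)\Big)^2 .$$
There are $3n/5$ variables. So the indicator $f$ of a satisfying assignment has $f^\top Qf=n=\|f\|^2$.

Now let $f\ge0$ and $t_u=\sum_af(u,a)$, normalized so that $\sum_ut_u^2=n$. Let $\bar t$ be the mean of the $t_u$. Draw an assignment for each clause independently from $f(u,\cdot)/t_u$, or arbitrarily if $t_u=0$. Let $d_y(u,u')$ be the probability that $u$ and $u'$ disagree on $y$. Expanding the squares and using $(\sum_{u\ni y}t_u)^2\le5\sum_{u\ni y}t_u^2$ gives
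$$n-f^\top Qf\ge\frac12\sum_u(t_u-\bar t)^2+\frac1{30}\sum_y\sum_{\substack{u,u'\ni y\\u\ne u'}}t_ut_{u'}d_y(u,u'). \tag{9}$$
Since $Q$ has non-negative entries, it follows that $f^\top Qf\le\|f\|_{2,1}^2\le7\|f\|^2$ for all real $f$. Thus the spectrum of $Q$ lies in $[0,7]$.

Suppose the left side of (9) is at most $\delta n$. Then $\bar t^2\ge1-2\delta$, so $\bar t\ge3/4$, and at most $32\delta n$ clauses have $t_u<1/2$. Among the other clauses, the expected number of disagreeing triples $(y,u,u')$ is at most $120\delta n$. For some outcome, deleting at most $152\delta n<\delta_0n$ clauses leaves mutually consistent satisfying assignments. This is impossible when $\Phi$ is unsatisfiable. In that case, therefore,
$$f^\top Qf\le(1-\delta)\|f\|_{2,1}^2\quad\text{for all }f. \tag{10}$$

**Step 2:** We define $R$.

Let $r$ be a large even constant, $\Omega=[n]^r$ and $q=7^r$. On the $r$-fold tensor product, let $\bar Q$ be the average of the $r$ operators that apply $Q$ to one factor.

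By the Weierstrass theorem there is a rational polynomial $P$, depending only on $\tau$ and $\delta$, such that
$$\tau/4\le P\le1\ \text{ on }[0,7],\qquad P\le\tau/2\ \text{ on }[0,1-\delta/2],\qquad P\ge1/2\ \text{ on }[1-\delta/4,7].$$
Set $R=P(\bar Q)$. This matrix is symmetric and rational, has operator norm at most $1$, and can be computed in polynomial time.

**Step 3:** If $\Phi$ is satisfiable, then $R$ is decodable.

Let $f$ be the indicator of a satisfying assignment, scaled to unit length, and let $F=f^{\otimes r}$. Then $\sqrt{|\Omega|}\,F$ is the indicator of a map $\chi:\Omega\to[q]$.

Since $f^\top(Q-I)f=0$, cross terms vanish and $\|(\bar Q-I)F\|^2=\|(Q-I)f\|^2/r\le36/r$. The component of $F$ in the eigenspaces of $\bar Q$ below $1-\delta/4$ thus has norm at most $24/(\delta\sqrt r)$. For large $r$ this is at most $\tau/4$. Hence $v^*=R^{-1}F$ has norm at most $2+1=3$.

**Step 4:** If $\Phi$ is unsatisfiable, then $R$ is $\tau$-diffuse.

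Put $\beta=\delta/144$ and $S=(1-\beta)I+\beta Q$. By (10), $f^\top Sf\le(1-\beta\delta)\|f\|_{2,1}^2$. We claim that
$$f^\top S^{\otimes r}f\le(1-\beta\delta)^r\|f\|_{2,1}^2. \tag{11}$$
It suffices to consider $f\ge0$. The form $S$ is a sum of squares of linear forms with non-negative coefficients. So $S^{\otimes(r-1)}=A^\top A$ for an entrywise non-negative matrix $A$.

Let $(u,a)$ index the first factor, and put $f_y(u,a)=(Af(u,a,\cdot))_y\ge0$ for each row $y$ of $A$. Then
$$f^\top S^{\otimes r}f=\sum_yf_y^\top Sf_y\le(1-\beta\delta)\sum_u\Big\|A\sum_af(u,a,\cdot)\Big\|^2,$$
and (11) follows by induction.

Let $\Pi$ project onto the eigenspaces of $\bar Q$ with eigenvalue at least $1-\delta/2$. Its range is spanned by products of eigenvectors of $Q$ whose eigenvalues $x_1,\dots,x_r$ have mean at least $1-\delta/2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\prod_i\big(1+\beta(x_i-1)\big)\ge e^{-\beta\delta r/2-36\beta^2r}=e^{-3\beta\delta r/4}.$$
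Thus $\Pi\preceq e^{3\beta\delta r/4}S^{\otimes r}$, and (11) gives $\|\Pi f\|\le e^{-\beta\delta r/8}\|f\|_{2,1}$.

The norms $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ are dual, so $\|\Pi v\|_{2,\infty}\le e^{-\beta\delta r/8}\|v\|$. For large $r$,
$$\|Rv\|_{2,\infty}\le\|\Pi Rv\|_{2,\infty}+\|(I-\Pi)Rv\|\le\big(e^{-\beta\delta r/8}+\tau/2\big)\|v\|\le\tau\|v\|.\qquad∎$$

## C Proof of Theorem 4.1

**Step 1:** A decodable matrix gives cheap class detectors.

Let $\rho$ be the smallest distance between two of the $4K$ support points of $\nu_1,\dots,\nu_K$. For a support point $c$, the tent function
$$t\mapsto\frac{|t-c+\rho|-2|t-c|+|t-c-\rho|}{2\rho}$$
equals $1$ at $c$ and $0$ at every other support point. Add the four tents belonging to $\nu_k$, and write the sum as $\sum_{i=1}^{12}\alpha_i|t-t_i|$.

If $R$ is decodable, then $s\xi_{\chi(u)}=(0,v^*)^\top z$ and $s\xi_0$ are linear functions of $z$. On the training set,
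$$D_k(z):=\sum_i\alpha_i\,|s\xi_{\chi(u)}-t_is\xi_0|=s\sum_i\alpha_i|\xi_0\xi_{\chi(u)}-t_i|=s\cdot\mathbf 1[\text{the class is }k]. \tag{12}$$
This is a bias-free network with 24 ReLU neurons. Its path norm, the sum over neurons of incoming norm times outgoing norm, is at most an integer $C$ that depends only on $K$.

**Step 2:** We specify the reduction and prove (a).

Set $\kappa=1/(4KC)$. For an integer $T$, let $s=T$ with probability $1/T$ and $s=1$ otherwise. The ratio $\varsigma=\sqrt{\operatorname{Var}s}/\mathbb Es$ satisfies $\varsigma^2\ge T/4-1$. Choose $T$ so that $\varsigma>1$ and
$$\frac{(\varsigma-1)^2\min_k\pi_k}{16K}\ge\frac1\varepsilon. \tag{13}$$
Take $\tau$ from Theorem 4.3 and $R$ from Proposition 4.4, and output the data (2). There are $O(|\Omega|)$ samples with rational coordinates, so the reduction runs in polynomial time.

Choose $\lambda_0$ small enough that the hypothesis on $\lambda$ in Theorem 4.3 holds. That theorem then proves (a).

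The explicit networks in Appendix A ignore the nuisance, so they are available for every $R$. In the deep binary model, they show that every minimizer has $\mathcal L<\ell_*(0)$, and hence $m>0$. In the shallow model, decrease $\lambda_0$ so that their objective is below $\min_k\pi_k\log K$. Then (3) shows that every minimizer has $m_k>0$ for all $k$.

**Step 3:** If $\Phi$ is satisfiable, every minimizer satisfies
$$\Delta>0,\qquad\prod_{i<L}\|W_i\|\le KC\Delta. \tag{14}$$

In the shallow model, compare the minimizer with the network whose logits are $\sum_km_kD_k(z)e_k$. Since $s\ge1$, the CE term of this network is at most $\sum_k\pi_k\ell(m_k)$. By (3), this does not exceed the CE term of the minimizer. After balancing each neuron, its penalty is at most $\lambda C\sum_km_k$. Optimality and (4) give
$$\|W\|\|W_1\|\le\tfrac12\|\theta\|^2\le C\sum_km_k\le KC\|W\|\Delta .$$

In the deep binary model, compare with the logits $(mD_1(z),0)$ plus an output bias. Since $D_1\ge0$ on the data, one neuron per layer carries it through the remaining layers. A suitable bias makes the CE term at most $\ell_*(m)$. After balancing neurons and layers, the squared parameter norm is at most $L(Cm)^{2/L}$. Optimality and AM–GM give
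$$\prod_{i\le L}\|W_i\|\le Cm\le\sqrt2\,C\|W\|\Delta .$$

In both models the margins are positive, so $\|W\|\Delta>0$. This proves (14).

**Step 4:** Inequality (14) forces large variability.

The map $h$ is positively homogeneous, with Lipschitz constant at most $\prod_{i<L}\|W_i\|$. By (14) and the choice of $\kappa$,
$$\|h(c_k,sz_0)-s\,h(0,z_0)\|\le\Delta/4. \tag{15}$$

Let $e$ be the unit vector along a difference of class-means of length $\Delta$. One of the two classes involved, say $k$, has $|e^\top\mu_k|\ge\Delta/2$. Put $Y=e^\top h(0,z_0)$, which is independent of $s$. By (15), $\mathbb Es\cdot|\mathbb E_kY|\ge\Delta/4$. Conditioning on $s$ gives
$$\operatorname{Var}_k(sY)\ge\operatorname{Var}(s)\,(\mathbb E_kY)^2\ge\varsigma^2\Delta^2/16 .$$
Using (15) again, the standard deviation of $e^\top h$ in class $k$ is at least $(\varsigma-1)\Delta/4$. Hence
$$e^\top\Sigma_We\ge\pi_k(\varsigma-1)^2\Delta^2/16,\qquad e^\top\Sigma_Be\le\operatorname{tr}\Sigma_B\le\Delta^2 .$$

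The vector $e$ lies in the range of $\Sigma_B$, so Cauchy–Schwarz gives $ee^\top\preceq(e^\top\Sigma_Be)\Sigma_B^\dagger$. Both $K\cdot\mathcal{NC}1$ and $\mathcal V$ are therefore at least $e^\top\Sigma_We/\Delta^2$. Part (b) follows from (13). ∎

## D Proof of Theorem 4.2

Hidden biases destroy homogeneity, so we use a different scale distribution. Let $s=1/2$ with rational probability $p\le1/2$, and $s=0$ otherwise. Assume $\lambda\le1$.

Positive constants $c$ and those in $O(\cdot)$ depend only on $K,L,\pi$. Constants $C(\lambda)$ may also depend on $\lambda$. None depends on $R$ or on the widths. We choose $p$ first, then $\lambda$, then $d_0\ge24K$ and $\tau$. The matrix $R$ comes from Proposition 4.4.

**Step 1:** We derive bounds common to both cases.

Let $H=-\sum_k\pi_k\log\pi_k$, and fix $M>0$ with $\ell(M)\le H/4$. A network of $K$ disjoint paths from the signal outputs $Me_k$ on class $k$, with penalty $\frac\lambda2KL(M/\kappa)^{2/L}$. Choose a rational $\kappa\in[B\lambda^{L/2},2B\lambda^{L/2}]$, where the constant $B$ makes this penalty at most $H/4$.

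Every minimizer then has $\mathcal L\le H/2$ and $\|\theta\|^2\le H/\lambda$. The CE loss is convex and $\sqrt2$-Lipschitz in the logits, and constant logits have loss at least $H$. Hence $H/2\ge H-\sqrt2\|W\|\Delta$, which gives
$$\operatorname{tr}\Sigma_B\ge c\lambda. \tag{16}$$

**Step 2:** If $R$ is $\tau$-diffuse, then $\mathcal V\le\varepsilon$.

Let $\theta$ be a minimizer, and draw $z'$ from the nuisance law of class 1. Define $\theta_{z'}$ by replacing $V$ with $0$ and $b_1$ with $b_1+Vz'$.

We have $\mathbb Ez'=0$, and (8) gives $\mathbb E\|Vz'\|^2\le\|V\|^2/4$. So the penalty drops by at least $3\lambda\|V\|^2/8$ on average.

On class $k$, the network $\theta_{z'}$ has the output that $\theta$ has at $(c_k,z')$. The loss is a $C(\lambda)$-Lipschitz function of $W_2\sigma(W_1x+b_1)$. By Lemma A.1 and (8), the average CE term changes by at most $C(\lambda)(\vartheta+C_\vartheta\tau)\|V\|$. Optimality of $\theta$ therefore gives
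$$\|V\|\le C(\lambda)(\vartheta+C_\vartheta\tau).$$
Moreover,
$$\operatorname{tr}\Sigma_W\le\sum_k\pi_k\mathbb E_k\|h(c_k,z)-h(c_k,0)\|^2\le C(\lambda)\|V\|^2 .$$
With (16), choosing $\vartheta$ and then $\tau$ small gives $\mathcal V\le\varepsilon$.

**Step 3:** If $R$ is decodable, samples with $s>0$ are classified with high confidence.

In each hidden layer of a minimizer, delete the $24K$ neurons whose incoming weights and bias have the smallest norm. Their total squared incoming norm is $O(1/(\lambda d_0))$.

For every matrix $A$ we have $\mathbb E_k\|Ax\|^2\le(\kappa^2+\frac14)\|A\|^2$. Propagating the perturbation layer by layer shows that the logits change by at most $C(\lambda)/\sqrt{d_0}$ in root mean square. Choose $d_0$ so that this is at most $\lambda$.

Use the freed neurons to add $2D_k(z)$ to logit $k$, for every $k$. This adds $O(\lambda)$ to the penalty. By (12), it raises the correct logit by $1$ when $s>0$ and changes nothing else.

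Let $\hat p$ be the probability that the minimizer assigns to the correct class. Raising the correct logit by $1$ lowers the loss by
$$-\log\big(1-(1-e^{-1})(1-\hat p)\big)\ge(1-e^{-1})(1-\hat p).$$
Optimality therefore gives
$$\mathbb E_1\big[(1-\hat p)\mathbf 1[s>0]\big]=O(\lambda). \tag{17}$$

**Step 4:** These samples are far from the others in their class.

Take $\lambda/p$ sufficiently small. By (17) and Markov's inequality, at least half of the class-1 samples with $s>0$ satisfy
$$(w_1-w_2)^\top h\ge\log(p/\lambda)-O(1).$$

Put $h_k^0=h(c_k,0)$. For all $k,l$,
$$\|h_k^0-h_l^0\|\le\sqrt2\,\kappa\|\theta\|^{L-1}=O(\sqrt\lambda). \tag{18}$$
The input $(c_2,0)$ has weight at least $\pi_2/2$ in the loss, so $(w_1-w_2)^\top h_2^0\le O(1)$. Since $\|W\|=O(\lambda^{-1/2})$, (18) gives $(w_1-w_2)^\top h_1^0\le O(1)$ as well.

Within class 1, a fraction at least $1/2$ of the features equals $h_1^0$. A fraction at least $p/2$ lies at distance at least $c\sqrt\lambda\log(p/\lambda)$ from it. Hence
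$$\operatorname{tr}\Sigma_W\ge c\,p\lambda\log^2(p/\lambda). \tag{19}$$

Conditioning on $s$ also gives $\mathbb E_k\|h-\mu_k\|^2\ge\frac{1-p}p\|\mu_k-h_k^0\|^2$ for every $k$. Together with (18), this yields
$$\operatorname{tr}\Sigma_B\le\Delta^2\le O(p)\operatorname{tr}\Sigma_W+O(\lambda).$$
Dividing by $\operatorname{tr}\Sigma_W$ and using (19),
$$\frac1{\mathcal V}\le O(p)+O\Big(\frac1{p\log^2(p/\lambda)}\Big).$$
Choose $p$ so that the first term is at most $\varepsilon/2$. The second is at most $\varepsilon/2$ for all sufficiently small $\lambda$, so $\mathcal V\ge1/\varepsilon$. ∎
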